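# ON UNIFORM ERGODICITY OF RANDOM-SCAN GIBBS SAMPLERS FOR UNIFORM DISTRIBUTIONS ON SMOOTH BOUNDED DOMAINS

Claude

*Autonomous unpublished manuscript*

Roberts and Rosenthal proved that the random-scan Gibbs sampler for the uniform distribution on a bounded open connected set $R\subseteq\mathbf R^d$ is uniformly ergodic if $R$ has a $C^2$ boundary or satisfies a uniform interior ball condition. We give a short, elementary proof. All it requires of the boundary is that each boundary point lie on a line which is parallel to a coordinate axis and meets $R$. In particular, a $C^1$ boundary is enough.

## 1. Introduction.

This note gives a simpler proof of the main theorem of Roberts and Rosenthal (1998), their Theorem 7. That theorem concerns the random-scan Gibbs sampler for the uniform distribution on a bounded open connected set $R\subseteq\mathbf R^d$. It asserts uniform ergodicity if $\partial R$ is a $(d-1)$-dimensional $C^2$ manifold, or if $\overline R$ is covered by the closures of open balls in $R$ whose radii are bounded below. Some assumption on the boundary is needed, since otherwise no rate of convergence can be guaranteed [Bélisle (1998)].

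The original proof has a probabilistic half and a geometric half. The first uses irreducibility, aperiodicity and the theory of petite sets to obtain a minorization away from the boundary. The second uses curvature bounds to find interior balls of one fixed radius, and then estimates the chance of moving well inside such a ball. We replace both halves by one observation: a sequence of coordinate moves into $R$ can be imitated by the sampler from every nearby starting point, *even when the sequence starts on the boundary*. Compactness of $\overline R$ then supplies all the uniformity that is needed.

Several ingredients come from earlier work. Lemma 1(b) below is essentially Lemma 1 of Roberts and Rosenthal (1998), who also point out, at the end of their Section 2, that corners containing a coordinate direction do no harm. Joining points by coordinate moves is a standard way to prove irreducibility; for results of that kind see Bélisle, Romeijn and Smith (1993), Roberts and Smith (1994) and Hobert, Robert and Goutis (1997). Closest in method are Diaconis, Lebeau and Michel (2012), who study a local Metropolis chain on a convex polytope under a pointwise "weakly incoming" condition on the directions. In their Proposition 2.2 they prove a local minorization near each point of the closure, take a finite subcover and equalize the numbers of steps. We use that scheme too, but our paths run all the way to one fixed cube, and no description of the faces is needed. For convex $R$, quantitative bounds are given by Laddha and Vempala (2021) and Kook and Vempala (2026).

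We now fix notation. Throughout, $R\subseteq\mathbf R^d$ is nonempty, bounded, open and connected, and $\pi$ is the uniform distribution on $R$. Write $\lambda$ for volume, $\lambda_1$ for length, and $\ell_i(x)$ for the line through $x$ in the $i$th coordinate direction. The *random-scan Gibbs sampler* is the Markov chain on $R$ with kernel

$$P(x,A)=\frac1d\sum_{i=1}^d\frac{\lambda_1(\ell_i(x)\cap A)}{\lambda_1(\ell_i(x)\cap R)},\qquad x\in R,\quad A\subseteq R\text{ Borel}.$$

By Fubini's theorem, $\pi$ is stationary. The chain is *uniformly ergodic* if there are $M<\infty$ and $\rho<1$ with $|P^n(x,A)-\pi(A)|\le M\rho^n$ for all $x$, $A$ and $n$.

In Section 2 we prove uniform ergodicity when every $x\in\partial R$ has a line $\ell_i(x)$ that meets $R$ (Theorem 2), and deduce the theorem of Roberts and Rosenthal (Theorem 4).

## 2. Uniform ergodicity.

We shall verify Doeblin's condition: for some $N\in\mathbf N$, $\beta>0$ and probability measure $\nu$,

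$$P^N(x,\cdot)\ge\beta\,\nu(\cdot),\qquad x\in R.\tag{1}$$

It is classical that (1) implies uniform ergodicity [see Meyn and Tweedie (1993), Chapter 16]. Indeed, $P^N(x,\cdot)-\beta\nu$ is a positive measure of mass $1-\beta$, so $P^N$ multiplies the oscillation $\sup f-\inf f$ of a bounded measurable function by at most $1-\beta$. Hence $x\mapsto P^n(x,A)$ has oscillation at most $(1-\beta)^{\lfloor n/N\rfloor}$, and its $\pi$-average is $\pi(A)$.

Put $c=1/(d\operatorname{diam}R)$. Each denominator in the definition of $P$ is at most $\operatorname{diam}R$, so for $x\in R$ and Borel $A\subseteq R$,

$$P(x,A)\ge c\,\lambda_1(\ell_i(x)\cap A),\qquad i=1,\dots,d.\tag{2}$$

Call two points of $\mathbf R^d$ *adjacent* if they differ in at most one coordinate; thus every point is adjacent to itself. By a *cube* we mean a set $B(z,\varepsilon)=\{y\in\mathbf R^d;\ \max_j|y_j-z_j|<\varepsilon\}$.

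**LEMMA 1.** *Let $B=B(z,\varepsilon)$ be a cube contained in $R$.*

(a) *If $x\in\mathbf R^d$ is adjacent to $z$, then $P(y,B)\ge2c\varepsilon$ for all $y\in B(x,\varepsilon)\cap R$.*

(b) *$P^d(y,A)\ge c^d\lambda(A\cap B)$ for all $y\in B$ and Borel $A\subseteq R$.*

PROOF. (a) Let $x$ and $z$ agree outside coordinate $i$. Then $|y_j-z_j|<\varepsilon$ for $j\ne i$, so $\ell_i(y)$ crosses $B$ in a segment of length $2\varepsilon$. Apply (2).

(b) Apply (2) with $i=1,\dots,d$ in turn, keeping only the moves that stay in $B$. The $i$th move replaces $y_i$ by any $w_i\in(z_i-\varepsilon,z_i+\varepsilon)$, and the final state is $w$. Thus $P^d(y,A)\ge c^d\int_B\mathbf 1_A(w)\,dw$. □

Part (a) does not require $x$ to lie in $R$. This lets us treat boundary points and interior points alike.

**THEOREM 2.** *Let $R\subseteq\mathbf R^d$ be bounded, open and connected, and suppose that every point of $\partial R$ is adjacent to a point of $R$. Then the random-scan Gibbs sampler $P$ is uniformly ergodic.*

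PROOF. Fix a cube $C=B(o,r)\subseteq R$. A *path from $x$* is a sequence $x=z^{(0)},z^{(1)},\dots,z^{(n)}=o$ in which consecutive points are adjacent and $z^{(1)},\dots,z^{(n)}\in R$.

There is a path from every $x\in\overline R$. Indeed, we can pass between any two points of a cube, without leaving it, by changing one coordinate at a time. So in a cube contained in $R$, either all points have a path or none do. The points of $R$ that have a path therefore form an open and closed subset of $R$ containing $o$, which must be $R$. By hypothesis, a boundary point needs just one more move.

For each $x\in\overline R$, choose a path, say with $n_x$ moves, and choose $\varepsilon_x\in(0,r]$ such that $B(z^{(k)},\varepsilon_x)\subseteq R$ for $1\le k\le n_x$. Prolong the path by setting $z^{(k)}=o$ for $k>n_x$. Applying Lemma 1(a) to each of the first $m$ moves gives

$$P^m(y,C)\ge(2c\varepsilon_x)^m,\qquad y\in B(x,\varepsilon_x)\cap R,\quad m\ge n_x.\tag{3}$$

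Finitely many of the cubes $B(x,\varepsilon_x)$ cover the compact set $\overline R$. Let $m$ be the largest of the corresponding $n_x$, and $\varepsilon$ the smallest of the corresponding $\varepsilon_x$. By (3) and Lemma 1(b),

$$P^{m+d}(y,A)\ge(2c\varepsilon)^m\,c^d\,\lambda(A\cap C),\qquad y\in R.$$

This is (1), with $\nu$ the uniform distribution on $C$. □

It remains to check the hypothesis of Theorem 2 for the regions of interest, which can be done one boundary point at a time.

**LEMMA 3.** *A point $x\in\partial R$ is adjacent to a point of $R$ if either*

(i) *$x$ lies in the closure of an open Euclidean ball $D\subseteq R$, or*

(ii) *near $x$, the set $\partial R$ is a $(d-1)$-dimensional $C^1$ submanifold of $\mathbf R^d$.*

PROOF. (i) Let $y$ be the center of $D$. Since $x\notin R$, we have $x_i\neq y_i$ for some $i$. Replacing $x_i$ by $y_i$ strictly decreases the distance to $y$, and so gives a point of $D$.

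(ii) By the implicit function theorem, after relabeling the coordinates, $x$ lies in an open box $U\times J\subseteq\mathbf R^{d-1}\times\mathbf R$ in which $\partial R$ is the graph of a continuous function $U\to J$. The parts of the box above and below the graph are connected and miss $\partial R$, so each is contained in $R$ or disjoint from it. The box meets $R$ and the graph does not, so one of the two parts is contained in $R$. The line $\ell_d(x)$ meets both parts. □

Theorem 2 and Lemma 3 together give the result we set out to prove.

**THEOREM 4.** *Let $R\subseteq\mathbf R^d$ be bounded, open and connected, and suppose that each point of $\partial R$ satisfies* (i) *or* (ii). *Then the random-scan Gibbs sampler $P$ is uniformly ergodic.*

This contains both cases of Theorem 7 of Roberts and Rosenthal (1998). A $C^2$ boundary satisfies (ii) everywhere. Their other hypothesis is that $\eta\ge a>0$ on $\overline R$, where $\eta(x)$ is the supremum of the radii of open balls in $R$ whose closures contain $x$. This implies (i) everywhere on $\partial R$.

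REMARKS.

1. The uniform interior ball property, on which the original proof rests, may fail under the hypotheses of Theorem 4. For example, the planar region $|x_1|^{3/2}+|x_2|^{3/2}<1$ has a $C^1$ boundary, but no disc inside it touches the point $(1,0)$.

2. The hypothesis of Theorem 2 is sufficient but not necessary. If $R$ is a cube and $d\ge2$, it fails at the vertices, although (1) holds by Lemma 1(b).

3. Like the original theorem, Theorem 4 gives no explicit rate and concerns only the random scan. The proof uses the freedom to make the first move of a path in whichever coordinate direction leads into $R$.
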